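# Natural boundaries and noncomputable error terms for the occupation measure of a two-dimensional quasi-birth-and-death process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading asymptotic term of the occupation measure of a two-dimensional quasi-birth-and-death process (2d-QBD process) comes from a pole or an algebraic branch point of a generating function. We show that no such description holds for the later terms. All our examples are positive recurrent, and all their admissible transitions have positive probability. With two or more phases, there is a nonempty open set of processes whose boundary generating function has a Cantor set of non-polar singular points; with one phase it is known to have at most four. With four or more phases, there is a nonempty open set for which a branch of this function has a Jordan curve around the origin as a natural boundary. Finally, for rational transition probabilities and an unrestricted number of phases, the positive finite exponents at which a geometric tail formula can converge are exactly the positive finite lower limits of computable sequences of rationals.

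*Keywords*: quasi-birth-and-death process, occupation measure, analytic continuation, natural boundary, computable real number

## 1 Introduction

Decay rates and exact asymptotic functions for the stationary distribution of a 2d-QBD process are due to Ozawa [11, 12, 13], Miyazawa [9], and Ozawa and Kobayashi [15]. Ozawa [14] extended them to the occupation measure of a nonnegative matrix of the same block form. The exact asymptotics are found by continuing a generating function up to its first singular point. This paper asks how much further that continuation, and the expansion it produces, can be carried.

We first fix the model. Let $S_0=\{1,\dots,s_0\}$ be the set of phases, and put $\alpha(x)=\{i: x_i>0\}$ for $x\in\mathbb Z_+^2$. A nonnegative matrix $T$ on $\mathbb Z_+^2\times S_0$ is of *2d-QBD type* if
$$T_{x,x'}=A^{\alpha(x)}_{x'-x}\quad\text{for } x'-x\in\{-1,0,1\}^2$$
and all other blocks vanish. A block $A^\alpha_{i_1,i_2}$ is *admissible* if its step stays in $\mathbb Z_+^2$; the other blocks are zero. We omit the superscript $\{1,2\}$. A star marks a generating function, as in
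$$A^\alpha_{*,j}(z)=\sum_i z^iA^\alpha_{i,j},\qquad A^\alpha_{*,*}(z,w)=\sum_{i,j}z^iw^jA^\alpha_{i,j}.$$

Let $\hat T$ be $T$ with the level $x=(0,0)$ deleted, and let $\hat t_{01}$ be the block row leading out of that level. The *occupation measure* and its boundary generating functions are
$$\hat\nu=\hat t_{01}\sum_{n\ge0}\hat T^n,\qquad F_1(z)=\sum_{n\ge1}\hat\nu_{(n,0)}z^n,\qquad F_2(w)=\sum_{n\ge1}\hat\nu_{(0,n)}w^n. \tag{1.1}$$

Four regions of the $\theta=(\theta_1,\theta_2)$ plane are needed.

- $\mathcal D$ is the interior of the set on which $\sum_xe^{\langle\theta,x\rangle}\hat\nu_x$ is finite.
- $\Gamma^{\{1,2\}}$ is the open convex set on which $\operatorname{spr}A_{*,*}(e^{\theta_1},e^{\theta_2})<1$. We write $\bar\theta_i$ for the supremum of $\theta_i$ over it.
- $\Gamma^{\{1\}}$ is the set on which the block tridiagonal matrix with first row $(A^{\{1\}}_{*,0},A^{\{1\}}_{*,1})$ and repeating row $(A_{*,-1},A_{*,0},A_{*,1})$, evaluated at $e^{\theta_1}$, has convergence parameter greater than one.
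- $\Gamma^{\{2\}}$ is defined symmetrically.

**Assumption 1.1.** The irreducibility, aperiodicity and finiteness conditions in Assumptions 1.1–1.3 and 2.1 of [14] hold. They do hold if all admissible blocks are positive and $\sum_n\hat T^n$ is finite.

**Assumption 1.2.** $\Gamma^{\{1\}}\cap\Gamma^{\{2\}}\cap\Gamma^{\{1,2\}}\cap\mathcal D\ne\emptyset$.

Assumption 1.2 implies the two remaining assumptions of [14], and follows from them by Theorem 4.2 there. Under these assumptions, Theorem 4.5 of [14] gives
$$n^{-\beta}e^{\xi n}\hat\nu_{(n,0)}\to\mathbf g\ne O,\qquad \xi\le\bar\theta_1,\quad 2\beta\in\mathbb Z. \tag{1.2}$$

Let $\mathcal P_{s_0}$ be the set of positive recurrent stochastic matrices of 2d-QBD type with $s_0$ phases that satisfy Assumption 1.2 and have entry-wise positive admissible blocks. A subset is called *open* if it is open among the stochastic matrices of 2d-QBD type, in the topology of their finitely many parameters. For $T\in\mathcal P_{s_0}$, the stationary distribution satisfies $\pi_x=\pi_{(0,0)}\hat\nu_x$. We put
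$$\varphi(z)=\sum_{n\ge1}\pi_{(n,0)}\mathbf 1\,z^n=\pi_{(0,0)}F_1(z)\mathbf 1 .$$
A point $\zeta\in\mathbb C$ is a *non-polar singular point* of $\varphi$ if, along some path from $0$ to $\zeta$, the function continues meromorphically up to the endpoint but not to the endpoint itself.

We obtain the following results.

1. Under Assumptions 1.1 and 1.2, $F_1$ is meromorphic in $|z|<e^{\bar\theta_1}$ (Proposition 2.1). This radius cannot be enlarged by any fixed factor greater than one (Remark 5.1).
2. For every $s_0\ge4$ and all $T$ in a nonempty open subset of $\mathcal P_{s_0}$, a branch of $\varphi$ has a Jordan curve around the origin as a natural boundary (Theorem 4.1).
3. For every $s_0\ge2$ and all $T$ in a nonempty open subset of $\mathcal P_{s_0}$, the non-polar singular points of $\varphi$ contain a Cantor set (Theorem 4.2).
4. For rational $T\in\bigcup_{s_0}\mathcal P_{s_0}$ with $\beta=0$, a number $\delta\in(0,\infty)$ occurs as the exponential rate of convergence in (1.2) if and only if it is the lower limit of a computable sequence of rationals (Theorem 5.1).

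The bound $s_0\ge2$ in the third result is optimal. For $T\in\mathcal P_1$, the function $\varphi$ lifts to a meromorphic function on the universal cover of an elliptic curve; see Fayolle, Iasnogorodski and Malyshev [3, Chapter 3]. Its non-polar singular points are therefore among four branch points. Kurkova and Raschel [6] use the same continuation for counting walks, and Fayolle and Raschel [4] outline a boundary value approach for larger jumps.

Several ingredients of our examples have earlier sources. Natural boundaries produced by iteration are classical; see Odlyzko [10]. The closest example known to us is that of Bousquet-Mélou and Petkovšek [1], a quadrant recurrence with signed coefficients and a factorizing kernel whose solution involves a lacunary series. Singular walks have infinitely many poles in the length variable [7], and iteration governs the tails of polling models [2]. These models have degenerate kernels, whereas Theorems 4.1 and 4.2 hold on open sets of fully positive processes.

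Gamarnik [5] used counter machines to prove that large deviation rates of constrained random walks cannot be computed when degenerate transitions and arbitrary dimension are allowed. Theorem 5.1 concerns positive transitions in dimension two, where the leading rate is explicit, and it determines all possible values of the next rate. Its proof uses Minsky's simulation [8] and an embedding into stochastic matrices in the spirit of Turakainen [16].

Section 2 derives the compensation equations. Section 3 shows that the continuation they define is stable under perturbation. Section 4 constructs the singular sets, Section 5 treats the error term, and Section 6 records what is left open.

*Notation.* $\Delta_t$ is the open disk of radius $t$ about $0$, $\operatorname{spr}$ is the spectral radius, $\mathbf 1$ is a column of ones, and $\mathbf e_j$ is the $j$th unit column vector. The norm of a matrix is the largest modulus of its entries. The imaginary unit is $\mathrm i$.

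## 2 Preliminaries

### 2.1 Compensation equations

**Lemma 2.1.** *Suppose that $A^\alpha_{*,*}(e^{\theta_1},e^{\theta_2})\mathbf 1<\mathbf 1$ for every $\alpha\ne\emptyset$. Then $\sum_n\hat T^n$ is finite and $\theta$ belongs to the four regions in Assumption 1.2. Each $F_i$ depends continuously on $T$, uniformly on $|z|\le e^{\theta_i}$. If $T$ is also stochastic and irreducible and $\theta_1,\theta_2>0$, then $T$ is positive recurrent.*

*Proof.* Choose $\lambda<1$ that bounds these row sums on a neighborhood of $(T,\theta)$. The vector $V(x,j)=e^{\langle\theta,x\rangle}$ satisfies $\hat TV\le\lambda V$. Hence the $n$th term of (1.1) contributes $O(\lambda^n)$ to $\hat\nu V$, locally uniformly. This gives finiteness, continuity and $\theta\in\mathcal D$.

The vector $(e^{\theta_2x_2}\mathbf 1)_{x_2\ge0}$ shows that the matrix defining $\Gamma^{\{1\}}$ has convergence parameter at least $1/\lambda$. The other two regions are treated in the same way. If $\theta_1,\theta_2>0$, then $\sum_x\hat\nu_x$ is finite, so the mean return time to level $(0,0)$ is finite. ∎

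For $z\ne0$, let $G_1(z)$ be any solution of
$$A_{*,-1}(z)+A_{*,0}(z)G_1+A_{*,1}(z)G_1^2=G_1. \tag{2.1}$$
Suppressing the argument $z$, define
$$\begin{aligned}
M_1&=I-A^{\{1\}}_{*,0}-A^{\{1\}}_{*,1}G_1,\qquad N_1=A^\emptyset_{*,0}+A^\emptyset_{*,1}G_1-C,\\
L_1&=A^{\{2\}}_{*,-1}+(A^{\{2\}}_{*,0}-I)G_1+A^{\{2\}}_{*,1}G_1^2,\\
C&=A^\emptyset_{0,0}+\hat\nu_{(1,0)}A^{\{1\}}_{-1,0}+\hat\nu_{(0,1)}A^{\{2\}}_{0,-1}+\hat\nu_{(1,1)}A_{-1,-1}.
\end{aligned}$$
Exchanging the coordinates defines $G_2,M_2,N_2,L_2$. Every statement for index 1 has a counterpart for index 2.

The next identity is the compensation equation of [14, Section 3.3], with the contribution of level $(0,0)$ written out. We prove it directly because we need it without irreducibility.

**Lemma 2.2.** *If $\theta\in\mathcal D$, $0<|z|\le e^{\theta_1}$ and $\operatorname{spr}G_1(z)<e^{\theta_2}$, then*
$$F_1(z)M_1(z)=N_1(z)+\sum_{k\ge1}\hat\nu_{(0,k)}L_1(z)G_1(z)^{k-1}. \tag{2.2}$$

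*Proof.* Put $F_{12}(z,w)=\sum_{x_1,x_2\ge1}\hat\nu_xz^{x_1}w^{x_2}$. From $\hat\nu=\hat t_{01}+\hat\nu\hat T$ we get
$$F_1(I-A^{\{1\}}_{*,*})=A^\emptyset_{*,*}-C+F_2(A^{\{2\}}_{*,*}-I)+F_{12}(A_{*,*}-I).$$
For fixed $z$, this is an identity of power series in $w$. Multiply the coefficient of $w^k$ on the right by $G_1(z)^k$ and sum over $k$. The sums converge absolutely, and the terms from $F_{12}$ cancel by (2.1). ∎

When $M_1(z)$ is invertible, (2.2) can be written as
$$F_1(z)=\Bigl[N_1(z)+\frac1{2\pi\mathrm i}\oint\frac{F_2(w)}{w}\,L_1(z)\,(wI-G_1(z))^{-1}dw\Bigr]M_1(z)^{-1}, \tag{2.3}$$
where the contour consists of small circles around the eigenvalues of $G_1(z)$.

### 2.2 The disk of meromorphy

The following is a meromorphic version of the iteration in [14, Proposition 4.1]. It marks the range in which the phenomena of Sections 4 and 5 cannot occur.

**Proposition 2.1.** *Under Assumptions 1.1 and 1.2, $F_i$ is meromorphic in $|z|<e^{\bar\theta_i}$. Hence, for each $R<e^{\bar\theta_1}$, the sequence $\hat\nu_{(n,0)}$ is a finite sum of polynomials times exponentials, plus $O(R^{-n})$.*

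*Proof.* We use the G-matrix function of [15] and [14, Section 3.2]. It is a solution of (2.1), holomorphic where $\log|z|$ lies in the first projection of $\Gamma^{\{1,2\}}$. It satisfies $\operatorname{spr}G_1(z)<e^{s_2}$ whenever $(\log|z|,s_2)\in\Gamma^{\{1,2\}}$, and $M_1(e^{\theta_1})$ is invertible for $\theta\in\Gamma^{\{1\}}$.

Take $\theta$ as in Assumption 1.2, and let $e^{t_i}$ be the radius of meromorphy of $F_i$. Then $\theta_i<t_i$. We claim that $s\in\Gamma^{\{1,2\}}$ and $s_2<t_2$ imply $s_1<t_1$. We may assume $s_1>\theta_1$.

Choose $t$ with $\max(s_2,\theta_2)<t<t_2$. Let $q$ be the monic polynomial whose zeros, with multiplicity, are the poles of $F_2$ in $|w|\le e^t$. Write $qF_2=\sum_{k\ge1}c_kw^k$. On $|z|=e^{\theta_1}$, equation (2.2) gives
$$F_1M_1q(G_1)=N_1q(G_1)+\sum_{k\ge1}c_kL_1G_1^{k-1}.$$
By convexity, $\operatorname{spr}G_1<e^t$ on $e^{\theta_1}\le|z|\le e^{s_1}$. So the right side is holomorphic near this closed annulus. The matrix $M_1q(G_1)$ is invertible at $e^{\theta_1}$, and its inverse is therefore meromorphic. This proves the claim.

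By the claim and its counterpart,
$$\Gamma^{\{1,2\}}\cap\{s_1<t_1\}=\Gamma^{\{1,2\}}\cap\{s_2<t_2\}.$$
If this nonempty set were not all of $\Gamma^{\{1,2\}}$, it would have a boundary point in $\Gamma^{\{1,2\}}$, necessarily $(t_1,t_2)$. The points $(t_1-\varepsilon,t_2+\varepsilon)$ would then violate the equality. Thus $t_i\ge\bar\theta_i$. The expansion follows by subtracting principal parts. ∎

## 3 Continuation domains

### 3.1 Perturbation of a solvable matrix

Put $r=1/4$. Let $\mathcal N$ be the set of nonnegative matrices of 2d-QBD type with $A^\alpha_{*,*}(r,r)\mathbf 1<\mathbf 1$ for $\alpha\ne\emptyset$. Consider $T^0\in\mathcal N$, possibly reducible, for which (2.1) and its counterpart have rational solutions $G_1^0,G_2^0$. A superscript $0$ always refers to $T^0$.

Call $z\ne0$ *1-regular* if $G_1^0$ is holomorphic at $z$, the matrix $M_1^0(z)$ is invertible, and the blocks of $T^0$ satisfy
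$$\det\bigl(I-A_{*,0}(z)-A_{*,1}(z)G_1^0(z)-\lambda A_{*,1}(z)\bigr)\ne0 \tag{3.1}$$
for every eigenvalue $\lambda$ of $G_1^0(z)$. Define *2-regular* symmetrically. We call $T^0$ a *base* if:

- $A^\emptyset_{0,0}=O$, and $A^\alpha_{i_1,i_2}=O$ whenever $i_1+i_2<0$;
- for $i=1,2$, every $z$ with $0<|z|\le r$ is $i$-regular and has $\operatorname{spr}G_i^0(z)<r$.

The *$i$-tame* points of a base are defined inductively. Every point of $\Delta_r$ is $i$-tame. An $i$-regular point $z$ is $i$-tame if all eigenvalues of $G_i^0(z)$ are $(3-i)$-tame. Finitely many applications of (2.3) define $F_i^0$ at each $i$-tame point.

**Lemma 3.1.** *Let $T^0$ be a base. For $i=1,2$, let $X_i$ be a compact set of $i$-regular points and $Y_i$ a compact set of $i$-tame points. There are open sets $V_i\supset X_i$ with the following property. For every $T$ near $T^0$, there are holomorphic solutions $G_i$ on $V_i$, and holomorphic extensions of $F_i|_{\Delta_r}$ to open sets $W_i(T)\supset\Delta_r\cup Y_i$, such that:*

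*(a) as $T\to T^0$, $G_i\to G_i^0$ uniformly on $V_i$ and $F_i\to F_i^0$ uniformly on $Y_i$;*

*(b) if $z\in V_i$ and all eigenvalues of $G_i(z)$ lie in $W_{3-i}(T)$, then $z\in W_i(T)$ and (2.3), or its counterpart, holds at $z$.*

The set $W_i(T)$ may be disconnected. On its component containing $0$, the extension is an analytic continuation of the power series.

*Proof.* Let $V_i\supset X_i$ be open, with compact closure consisting of $i$-regular points. The derivative of (2.1) with respect to $G_1$ is
$$Z\mapsto(A_{*,0}+A_{*,1}G_1-I)Z+A_{*,1}ZG_1 .$$
Triangularizing $G_1^0$ shows that its determinant at $T^0$ is, up to sign, the product of the determinants (3.1). The implicit function theorem therefore gives, for $T$ near $T^0$, a unique solution $G_i$ uniformly close to $G_i^0$ on $V_i$. It is holomorphic in $z$ and continuous in $T$. For $T$ close enough, $M_i$ is invertible on $V_i$ and $\operatorname{spr}G_i<r$ on $V_i\cap\Delta_r$.

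Put $W_{i,0}=\Delta_r$ and
$$W_{i,k+1}=\Delta_r\cup\{z\in V_i:\text{ all eigenvalues of }G_i(z)\text{ lie in }W_{3-i,k}\}.$$
Define $F_i$ on the second set by (2.3). On its intersection with $\Delta_r$, this agrees with the power series by Lemma 2.2. By induction, the sets increase with $k$ and each extension extends the preceding one. The same induction, started by Lemma 2.1, shows that $\{(T,z):z\in W_{i,k}\}$ is open and that $F_i$ is jointly continuous on it and holomorphic in $z$. Set $W_i(T)=\bigcup_kW_{i,k}$. Then (b) holds.

The tameness of a point is established using finitely many regular points. Once $V_1,V_2$ contain these, a neighborhood of the point lies in some $W_{i,k}$ for $T^0$. By compactness, we may choose $V_1,V_2$ and $k$ so that $Y_i\subset W_{i,k}$ for $T^0$. Openness and joint continuity give the remaining assertions. ∎

Each application below uses finitely many compact sets. We always include them all in $X_i$ or $Y_i$.

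### 3.2 Return equations

**Lemma 3.2.** *Let $X$ be a compact set of $i$-regular points at which $G_i^0(z)$ has exactly one eigenvalue $g^0(z)$ outside $\Delta_r$, counting multiplicity. For $T$ near $T^0$, there are holomorphic functions $g,Q,H$ on a fixed neighborhood of $X$ such that*
$$g(z)\in W_{3-i}(T)\ \Longrightarrow\ z\in W_i(T)\ \text{ and }\ F_i(z)=F_{3-i}(g(z))Q(z)+H(z).$$
*As $T\to T^0$, they converge uniformly to $g^0,Q^0,H^0$.*

*Proof.* The simple eigenvalue persists as a holomorphic function $g$, with spectral projection $\Pi$. The other eigenvalues stay inside a fixed circle in $\Delta_r$. In (2.3), the residue at $g$ gives $Q=g^{-1}L_i\Pi M_i^{-1}$. The term $N_i$ and the integral over the fixed circle give $H$. Now apply Lemmas 2.1 and 3.1. ∎

Suppose that each of a chain of such compact sets is mapped into the next by its $g^0$. Composing an even number of steps, starting with $i=1$, gives a *return equation* near the first set:
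$$h(z)\in W_1(T)\ \Longrightarrow\ z\in W_1(T)\ \text{ and }\ F_1(z)=F_1(h(z))Q(z)+H(z). \tag{3.2}$$
Again $h,Q,H$ converge uniformly as $T\to T^0$.

**Lemma 3.3.** *Suppose that (3.2) holds on a compact set $X$, where*
$$Q^0=\mathbf q(z)\mathbf e_1^\top,\qquad H^0=b(z)\mathbf 1\mathbf e_1^\top,\qquad |q_1|\ge8,\qquad |b|\le K|q_1|/4$$
*for a column vector $\mathbf q=(q_j)$ and a constant $K\ge2$. Choose $\kappa\in(0,\frac12]$ with $\kappa\|\mathbf q\|\le1$ on $X$, and define sets of row vectors by*
$$\mathcal C_k=\Bigl\{y:\ |y_1|\ge2^kK,\ \sum_{j\ge2}|y_j|\le\kappa|y_1|\Bigr\},\qquad k\ge0.$$
*For $T$ near $T^0$, the map $y\mapsto yQ(z)+uH(z)$ sends $\mathcal C_k$ into $\mathcal C_{k+1}$ for all $k$, all $z\in X$ and all probability row vectors $u$. Moreover, $|y\mathbf 1|\ge2^k$ on $\mathcal C_k$.*

*Proof.* For $T^0$, the image of $y\in\mathcal C_k$ is $(y\mathbf q+b)\mathbf e_1^\top$, and
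$$|y\mathbf q+b|\ge(|q_1|-1-|q_1|/4)\,|y_1|\ge5|y_1|.$$
For $T$ near $T^0$, the image changes by at most $\kappa|y_1|$ in the $\ell^1$ norm, uniformly in $k,y,z,u$. This proves the first claim. The second follows from $|y\mathbf 1|\ge(1-\kappa)|y_1|$. ∎

### 3.3 Passage to stochastic matrices

**Lemma 3.4.** *Let $\mathcal U\subset\mathcal N$ be a relatively open neighborhood of a base $T^0$. There are $\eta>0$ and a nonempty open set $\mathcal O\subset\mathcal P_{s_0}$ such that each $P\in\mathcal O$ satisfies $F_1^P(z)=F_1^T(\eta z)$ for some $T\in\mathcal U$.*

*Proof.* Let $S_\eta P$ be obtained from $P$ by multiplying each block $A^\alpha_{i_1,i_2}$ by $\eta^{-i_1-i_2}$ and replacing $A^\emptyset_{0,0}$ by $O$. This multiplies $\hat\nu_x$ by $\eta^{-x_1-x_2}$. So $T=S_\eta P$ satisfies the stated identity.

For small $\eta<r$, multiplying the blocks of $T^0$ by $\eta^{i_1+i_2}$ gives a substochastic matrix. Add the missing mass to the diagonals of $A^\emptyset_{0,0}$, $A^{\{1\}}_{-1,0}$, $A^{\{2\}}_{0,-1}$ and $A_{-1,0}$, and call the result $P_\eta$. Then $S_\eta P_\eta=T^0+O(\eta)$.

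Fix $\eta$ with $S_\eta P_\eta\in\mathcal U$. Let $\mathcal O$ consist of the stochastic $P$ with positive admissible blocks and $S_\eta P\in\mathcal U$. This set is open, and it is nonempty because $P_\eta$ is a limit of matrices with positive admissible blocks. Lemma 2.1 with $\theta_1=\theta_2=\log(r/\eta)>0$ gives $\mathcal O\subset\mathcal P_{s_0}$. ∎

Since $\varphi$ is a positive multiple of $\varphi_u=uF_1\mathbf 1$ for some probability row vector $u$, it suffices to prove the next two theorems for all $\varphi_u$ and all $T$ near a base.

## 4 Singularities of the generating function

### 4.1 A closed natural boundary

**Theorem 4.1.** *Let $s_0\ge4$. For every $T$ in a nonempty open subset of $\mathcal P_{s_0}$, there are a Jordan curve $J$ and a domain $\Omega\ni0$ inside $J$ such that:*

*(a) $\varphi$ continues holomorphically to $\Omega$;*

*(b) every point of $J$ is the endpoint of a path that starts at $0$ and otherwise lies in $\Omega$;*

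*(c) along no such path does $\varphi$ continue meromorphically to the endpoint.*

For the base below, one round of the compensation equations replaces $z$ by a rational function $f(z)$. Condition (3.1) fails at the nonzero fixed points of $f$, so we need an invariant set containing none of them. We arrange a cycle $\infty\mapsto-1\mapsto\infty$ and use $f\circ f$.

*Proof.* **Step 1: the base.** Let $\rho>0$ be sufficiently small. It is fixed before $T$ is taken near $T^0$. Define $T^0$ by
$$\begin{aligned}
A_{*,*}&=2z\,\mathbf e_1\mathbf e_2^\top+\frac z{2w}\mathbf e_2\mathbf e_1^\top+w\,\mathbf e_3\mathbf e_3^\top+\frac w{100}\mathbf e_4\mathbf e_4^\top+\frac wz\Bigl(\rho\,\mathbf e_3+\frac{1-\rho}{100}\mathbf e_4\Bigr)(\mathbf e_3+\mathbf e_4)^\top,\\
A^{\{1\}}_{*,*}&=w\,\mathbf e_1(\mathbf e_3+\mathbf e_4)^\top,\qquad A^{\{2\}}_{*,*}=2z\,\mathbf e_3\mathbf e_2^\top,\qquad A^\emptyset_{*,*}=z\,\mathbf 1\mathbf e_1^\top .
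\end{aligned}$$
Then $T^0\in\mathcal N$, and the quadratic equations are solved by
$$G_1^0(z)=\Bigl(z^2\mathbf e_1+\frac z2\mathbf e_2\Bigr)\mathbf e_1^\top,\qquad G_2^0(w)=\mathbf v(w)(\mathbf e_3+\mathbf e_4)^\top,\qquad \mathbf v(w)=\frac{\rho w}{1-w}\mathbf e_3+\frac{(1-\rho)w}{100-w}\mathbf e_4 .$$
Apart from $0$, their eigenvalues are $z^2$ and $\gamma(w)=\mathbf 1^\top\mathbf v(w)$. Put
$$f(z)=\gamma(z^2)=\frac{\rho z^2}{1-z^2}+\frac{(1-\rho)z^2}{100-z^2},\qquad h^0=f\circ f .$$

We have $M_1^0=M_2^0=I$. The determinant (3.1) and its counterpart equal
$$(1-\lambda)\Bigl(1-\frac\lambda{100}\Bigr)\Bigl(1-\frac{\gamma(\lambda)}z\Bigr),\qquad (1-w)\Bigl(1-\frac w{100}\Bigr)\Bigl(1-\frac{\lambda^2}w\Bigr).$$
Since $|\gamma(w)|\le|w|/2$ for $|w|\le r$, the matrix $T^0$ is a base. Moreover, $z$ is 1-regular and $z^2$ is 2-regular whenever
$$z^2\notin\{0,1,100\},\qquad f(z)\ne\pm z. \tag{4.1}$$
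Such a point $z$ is 1-tame if $f(z)$ is.

The compensation equations for $T^0$ are
$$\begin{aligned}
F_1^0(z)&=z\mathbf 1\mathbf e_1^\top+F_2^0(z^2)\Bigl(\mathbf e_3-\mathbf e_1-\frac{\mathbf e_2}{2z}\Bigr)\mathbf e_1^\top,\\
F_2^0(w)&=F_1^0(\gamma(w))\Bigl(w\mathbf e_1-\frac{\mathbf v(w)}{\gamma(w)}\Bigr)(\mathbf e_3+\mathbf e_4)^\top .
\end{aligned}\tag{4.2}$$
Thus $F_1^0=\phi\,\mathbf 1\mathbf e_1^\top$, where $\phi(z)=z+z^2\phi(f(z))$. The supremum $S$ of $|\phi(z)/z|$ on $|z|\le r$ satisfies $S\le1+S/32$, so $S\le2$. Iterating once more gives
$$\phi(z)=z^2f(z)^2\,\phi(h^0(z))+z+z^2f(z). \tag{4.3}$$

**Step 2: estimates and tame points.** Put $R=200/\rho$. For $|z|\ge100$,
$$s:=1+f(z)=\frac\rho{1-z^2}+\frac{100(1-\rho)}{100-z^2}=-\frac{100}{z^2}(1+\varepsilon_1),\qquad|\varepsilon_1|\le0.011,$$
and
$$h^0(z)=\frac{\rho(1-s)^2}{s(2-s)}+\frac{(1-\rho)(1-s)^2}{100-(1-s)^2}.$$
Consequently,
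$$0<|f(z)+1|\le0.02,\qquad \Bigl|h^0(z)+\frac{z^2}R\Bigr|\le0.04\,\frac{|z|^2}R+0.02\qquad(|z|\ge100). \tag{4.4}$$

Let $c=200^2/\sqrt{1+200^4}<1$. The following four sets are 1-tame.

- The disk $|z|\le c$. Here $|f(z)|\le|z|/2$ for small $\rho$.
- The set $\operatorname{Re}z^2\le0$, $0<|z|\le200$. Here $|f(z)|\le|z|^2/\sqrt{1+|z|^4}$, which is at most $c$ and less than $|z|$.
- The circle $J_0=\{|z|=100\}$. Here $|h^0|\le0.05$ by (4.4).
- The segment $E=\{te^{\mathrm i\pi/4}:100\le t\le\sqrt{150R}\}$. Put $y=t^2/R$. If $y\le1/2$, then $|h^0|\le0.54$. Otherwise $|h^0+\mathrm iy|\le0.08y$, so $h^0$ lies in the second set.

In the last two cases, (4.1) holds at both $z$ and $f(z)$ by (4.4). We take $Y_1=[0,100\,\mathrm i]\cup J_0\cup E$, which is connected. By (4.3), $|\phi|>8000$ on $J_0$.

**Step 3: the return map.** Write $z=-Re^\tau$ and $\tau_0=\log(100/R)<-2$. Let $X$ be the annulus corresponding to the strip
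$$\Sigma=\{\tau_0/2-2\le\operatorname{Re}\tau\le2\}.$$
On $X$ we have $|z|\ge100$ and $|z|^2/R\ge100e^{-4}>1.8$. So $|h^0|>1.7$, and (4.1) holds at $z$ and $f(z)$. Lemma 3.2 therefore applies along the chain
$$z\mapsto z^2\mapsto f(z)\mapsto f(z)^2\mapsto h^0(z).$$
By (4.2), the resulting return equation has the form required in Lemma 3.3, with $q_1=z^2f(z)^2$, $b=z+z^2f(z)$ and $K=8$.

Take $T$ so near $T^0$ that Lemmas 3.1–3.3 apply and $uF_1\in\mathcal C_0$ on $J_0$ for every $u$. By (4.4), we may also require
$$h(-Re^\tau)=-Re^{2\tau+\omega(\tau)},\qquad|\omega|\le0.1\quad\text{on }\Sigma,$$
where $\omega$ is holomorphic and $2\pi\mathrm i$-periodic. Cauchy's estimate gives $|\omega'|\le0.1$ on $\Sigma'=\{\tau_0/2-1\le\operatorname{Re}\tau\le1\}$.

Let $\Sigma_0=\{\tau_0\le\operatorname{Re}\sigma\le1\}$, which contains $\Sigma'$. For $\sigma\in\Sigma_0$, the map $\tau\mapsto(\sigma-\omega(\tau))/2$ is a contraction of $\Sigma'$. Denote its fixed point by $\psi(\sigma)$. Then $\psi$ is injective, is Lipschitz with constant $0.6$, and satisfies
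$$h(-Re^{\psi(\sigma)})=-Re^\sigma,\qquad|\psi(\sigma)-\sigma/2|\le0.05,\qquad\psi(\sigma+4\pi\mathrm i)=\psi(\sigma)+2\pi\mathrm i .$$

**Step 4: the curve.** For real $t$, put $c_0(t)=\tau_0+\mathrm it$ and $c_{k+1}(t)=\psi(c_k(2t))$. Each $c_k(t)-\mathrm it$ is continuous and $2\pi$-periodic. By the Lipschitz bound, $c_k$ converges uniformly to a curve $c_\infty$ with $c_\infty(t)=\psi(c_\infty(2t))$.

If $c_\infty(t)=c_\infty(t')$, then $c_\infty(2^kt)=c_\infty(2^kt')$ for all $k$. Since $c_\infty(t)-\mathrm it$ is bounded, this forces $t=t'$. Hence $J=-Re^{c_\infty}$ is a Jordan curve winding once around $0$. It is the uniform limit of the closed curves $J_k=-Re^{c_k}$, and $h(J_{k+1})=J_k$. By (3.2) and Lemma 3.3,
$$J_k\subset W_1(T),\qquad|\varphi_u|\ge2^k\ \text{ on }J_k. \tag{4.5}$$
It follows that $J$ is disjoint from $W_1(T)$. The component $\Omega$ of $W_1(T)$ containing $0$ therefore lies inside $J$. This proves (a).

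By (3.2), the set $\tilde W=\{\tau\in\Sigma_0:-Re^\tau\in W_1(T)\}$ is mapped into itself by $\psi$. The curve $J_1$ winds around $0$, and its moduli are within a factor $e^{0.05}$ of $\sqrt{100R}$. So it meets $E$. By periodicity, $c_0(t)$ and $c_1(t)$ can then be joined in $\tilde W$ by a path whose diameter is bounded independently of $t$.

Apply the $k$th iterate of $\psi$ to the path for $2^kt$. This joins $c_k(t)$ to $c_{k+1}(t)$ in $\tilde W$ by a path of diameter $O(0.6^k)$. Thus every $J_k$ lies in $\Omega$, and concatenating these paths proves (b).

**Step 5: no continuation.** Let $\ell:[0,1]\to\mathbb C$ be a path as in (b), ending at $\zeta\in J$. Suppose that a function $\Psi$, meromorphic near $\zeta$, agrees with $\varphi_u$ near $\ell(t)$ for all $t<1$ close to $1$. Choose a small closed disk $D$ about $\zeta$ such that $0\notin D$ and $\Psi$ has no pole on $\partial D$. Choose $t_0$ so that the agreement holds on $[t_0,1)$ and $\ell([t_0,1])$ lies in the interior of $D$.

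For large $k$, the curve $J_k$ has winding number one about $\ell(t_0)$. It has winding number zero about $\zeta$, because it lies inside $J$. Hence it meets $\ell([t_0,1))$. Follow $J_k$ from a meeting point until it first reaches $\partial D$. Along this arc $\Psi=\varphi_u$, by the identity theorem. Then (4.5) gives $\max_{\partial D}|\Psi|\ge2^k$ for all large $k$, which is impossible. ∎

### 4.2 Two phases

**Theorem 4.2.** *Let $s_0\ge2$. For every $T$ in a nonempty open subset of $\mathcal P_{s_0}$, the non-polar singular points of $\varphi$ contain a Cantor set $J$. The paths leading to the points of $J$ can be taken in one bounded set.*

*Proof.* **Step 1: the base.** Let $\varepsilon=1/100$ and $m(w)=\varepsilon w/(1-w)$. Define $T^0$ by
$$\begin{aligned}
A_{*,*}&=\frac\varepsilon{1+\varepsilon^2}\Bigl(\frac zw+\frac wz\Bigr)\mathbf e_1\mathbf e_1^\top+\Bigl(w+\frac{\varepsilon w}z\Bigr)\mathbf e_2\mathbf e_2^\top,\\
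A^{\{1\}}_{*,*}&=w\,\mathbf e_1\mathbf e_2^\top,\qquad A^{\{2\}}_{*,*}=z\,\mathbf e_2\mathbf e_1^\top+\tfrac43w\,\mathbf e_2\mathbf e_2^\top,\qquad A^\emptyset_{*,*}=z\,\mathbf 1\mathbf e_1^\top .
\end{aligned}$$
Take $G_1^0=\varepsilon z\,\mathbf e_1\mathbf e_1^\top$ and $G_2^0=\varepsilon w\,\mathbf e_1\mathbf e_1^\top+m(w)\mathbf e_2\mathbf e_2^\top$. Then
$$M_1^0=I,\qquad M_2^0=I-\varepsilon w\,\mathbf e_2\mathbf e_1^\top-\tfrac43w\,\mathbf e_2\mathbf e_2^\top .$$
After multiplication by $1+\varepsilon^2$, the determinant (3.1) and its counterpart are
$$(1-\varepsilon\lambda/z)(1-\lambda-\varepsilon\lambda/z),\qquad(1-\varepsilon\lambda/w)(1-w).$$
So $z$ is 1-regular and $\varepsilon z$ is 2-regular unless
$$\varepsilon z\in\{0,\ 3/4,\ 1-\varepsilon^2,\ 1\}. \tag{4.6}$$
In particular, $T^0$ is a base. Its compensation equations are
$$\begin{aligned}
F_1^0(z)&=z\mathbf 1\mathbf e_1^\top+F_2^0(\varepsilon z)(z\mathbf e_2-\mathbf e_1)\mathbf e_1^\top,\\
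F_2^0(w)M_2^0(w)&=\varepsilon w\mathbf 1\mathbf e_1^\top-F_1^0(\varepsilon w)\mathbf e_1\mathbf e_1^\top+F_1^0(m(w))(w\mathbf e_1-\mathbf e_2)\mathbf e_2^\top .
\end{aligned}\tag{4.7}$$
Hence $F_1^0=\phi\,\mathbf 1\mathbf e_1^\top$, where
$$\phi(z)=(1-\varepsilon^2)z+\phi(\varepsilon^2z)+a(z)\,\phi(m(\varepsilon z)),\qquad a(z)=\frac{(1-\varepsilon^2)\varepsilon z^2}{1-4\varepsilon z/3}. \tag{4.8}$$

Both maps $z\mapsto\varepsilon^2z$ and $z\mapsto m(\varepsilon z)$ multiply $\operatorname{Im}(1/z)$ by $\varepsilon^{-2}$. All sufficiently long compositions therefore send a given nonreal point into $\Delta_r$. By (4.6), every nonreal point is 1-tame. Since $\phi(3\varepsilon)>0$, equation (4.8) shows that $|\phi(z)|\to\infty$ as $z\to3/(4\varepsilon)$.

**Step 2: two return maps.** Let $U=\{z:|\varepsilon z-1|\le1/2\}$. For $j=1,2$, the map $h_j^0(z)=\varepsilon^{2j}m(\varepsilon z)$ has inverse
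$$\psi_j^0(y)=\frac{y}{\varepsilon(y+\varepsilon^{2j+1})}.$$
On $U$ we have
$$\tfrac12\varepsilon^{2j+2}\le|1-\varepsilon\psi_j^0|\le3\varepsilon^{2j+2},\qquad|(\psi_j^0)'|\le5\varepsilon^4 .$$
Thus the disks $U_j=\psi_j^0(U)$ are disjoint, lie in the interior of $U$, and avoid (4.6).

For $z\in U_j$ and $y=h_j^0(z)$, consider the chain
$$z\mapsto\varepsilon z\mapsto m(\varepsilon z)=\varepsilon^{-2j}y\mapsto\varepsilon^{-2j+1}y\mapsto\cdots\mapsto y .$$
Every step starts from a regular point. At $w=\varepsilon z$, the unused nonzero eigenvalue of $G_2^0$ is $\varepsilon w\in\Delta_r$. At the later points $w$, it is $m(w)$, which has modulus less than $2\varepsilon$. So Lemma 3.2 applies at each step.

We obtain a return equation on a compact neighborhood of $U_1\cup U_2$. By (4.7), it has $Q^0=a(z)\mathbf e_1\mathbf e_1^\top$ and $H^0=b(z)\mathbf 1\mathbf e_1^\top$, with $|a|>8$ and $b$ bounded. Hence Lemma 3.3 applies for some $K$.

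Choose $z_0\in U$ with $\operatorname{Im}z_0>0$ and $|\phi(z_0)|>K$. The points $\psi_j^0(z_0)$ also lie in the upper half-plane. Let $Y_1$ be the union of $[0,z_0]$ and a compact convex neighborhood of these three points in the upper half-plane.

**Step 3: perturbation.** For $T$ near $T^0$, Rouché's theorem gives inverse branches $\psi_1,\psi_2$ of $h$ near $U$, and they converge to $\psi_1^0,\psi_2^0$ together with their derivatives. They are therefore injective contractions of $U$ with disjoint images. Their attractor $J$ is a Cantor set. We may also assume that $uF_1(z_0)\in\mathcal C_0$ and $[z_0,\psi_j(z_0)]\subset Y_1$.

For a word $\mathbf j=j_1\cdots j_k$, write $\psi_{\mathbf j}=\psi_{j_1}\circ\cdots\circ\psi_{j_k}$ and $z_{\mathbf j}=\psi_{\mathbf j}(z_0)$. By (3.2), the arc $\psi_{\mathbf j}([z_0,\psi_j(z_0)])$ joins $z_{\mathbf j}$ to $z_{\mathbf jj}$ within $W_1(T)\cap\psi_{\mathbf j}(U)$. By Lemma 3.3, $|\varphi_u(z_{\mathbf j})|\ge2^k$.

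Each $\zeta\in J$ corresponds to an infinite word. The segment $[0,z_0]$, followed by the arcs along the prefixes of that word, is a path to $\zeta$. Suppose that $\varphi_u$ had a meromorphic continuation $\Psi$ to its endpoint. For a long enough prefix $\mathbf j$, the function $\Psi$ is defined near $\psi_{\mathbf j}(U)$. By the identity theorem, it agrees with $\varphi_u$ on all arcs descending from $z_{\mathbf j}$. It is therefore unbounded near every point of the infinite compact set $J\cap\psi_{\mathbf j}(U)$. This is impossible, because poles are isolated. ∎

**Corollary 4.1.** *For each $T$ in Theorem 4.1 or 4.2, there is $R_*<\infty$ such that*
$$\pi_{(n,0)}\mathbf 1=p_n+O(R_*^{-n})$$
*holds neither for a P-recursive sequence $(p_n)$ nor for a finite sum $p_n=\sum_kc_kn^{\beta_k}\zeta_k^{-n}$ with complex parameters.*

*Proof.* Take $R_*$ so that $\Delta_{R_*}$ contains all the paths constructed above. If the estimate held, every point of $J$ would be a non-polar singular point of $\sum p_nz^n$. In the two cases listed, this series is D-finite or a finite sum of polylogarithms. It then has only finitely many such points. ∎

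## 5 Asymptotics of the error term

Suppose that (1.2) holds with $\beta=0$. Define the *convergence exponent* by
$$\delta(T)=\liminf_{n\to\infty}\,-\frac1n\log\bigl\|e^{\xi n}\hat\nu_{(n,0)}-\mathbf g\bigr\|.$$

**Theorem 5.1.** *A number $\delta\in(0,\infty)$ equals $\delta(T)$ for some $T\in\bigcup_{s_0}\mathcal P_{s_0}$ with rational entries if and only if it is the lower limit of a computable sequence of rationals. In that case, $T$ can be chosen so that the circle $|z|=e^{\xi+\delta}$ is a natural boundary of an entry of $F_1$.*

**Remark 5.1.** These lower limits form the class $\Sigma_2$ of Zheng and Weihrauch [17]. Some of them are not the limit of any computable sequence of rationals. Since $\xi\le\bar\theta_1$ and $\delta$ may be arbitrarily small, the theorem also shows that the radius in Proposition 2.1 cannot be multiplied by any constant greater than one.

The construction encodes successive approximations of $\delta$ in the weights of the runs of a two-counter program. It then places those weights in the difference between two copies of the phase set.

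### 5.1 A two-counter program

A *program* has finitely many states and a position $x\in\mathbb Z_+^2$. Its state and $\alpha(x)$ determine at most two possible moves. A move consists of an admissible increment and a next state.

**Lemma 5.1.** *Let $(y_k)_{k\ge1}$ be a computable sequence of integers not divisible by $3$. There are an integer $p\ge11$, integers $1\le a_1<a_2<\cdots$, and a program with the following properties. It starts at $(1,0)$ and never visits $(0,0)$. Its runs to a designated exit state are indexed by $k\ge1$. The $k$th run ends at $(p^{a_k},0)$ after $O(p^{a_k})$ moves, and*
$$p^{a_k}\equiv y_k\pmod{3^{k+1}}.$$

*Proof.* Any $p\equiv11\pmod{18}$ is odd and is a primitive root modulo every power of $3$. Put $m_k=2\cdot3^k$, and let $l_k\in[0,m_k)$ satisfy $p^{l_k}\equiv y_k\pmod{3^{k+1}}$.

Take a register machine that, from the input $p$, computes the pairs $(l_k,m_k)$ in succession. Precede it by $p$ increments that load the input. Add a clock register that is incremented after each of these instructions. When the $k$th pair is ready, let $t_k\ge1$ be the clock value. The machine then either continues or finishes. To finish, it puts
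$$a_k=l_k+t_km_k$$
in a new register and clears all the others.

Before finishing begins, every register is at most $t_k$. So the whole $k$th run uses at most $C_0a_k$ instructions. Both $C_0$ and the number of registers are independent of $p$ and $k$. Also $a_k<2t_km_k<a_{k+1}$.

Following Minsky [8], encode the registers as the exponents of distinct primes in one integer $x$, using the prime $2$ for the new register. Store $x$ as the position $(x,0)$. To operate with a fixed integer $q\ge2$, first move to $(0,x)$ by steps $(-1,1)$, counting modulo $q$. Then return to the horizontal axis by repeating one of these patterns:

- the step $(1,-1)$, which restores $x$;
- $q-1$ steps $(1,0)$ and one step $(1,-1)$, which gives $qx$;
- if $q\mid x$, one step $(1,-1)$ and $q-1$ steps $(0,-1)$, which gives $x/q$.

This avoids the origin and takes $O(qx)$ moves. The $k$th run therefore reaches $(2^{a_k},0)$ within $C_1^{a_k}$ moves, with $C_1$ independent of $p$ and $k$. Choose $p\ge C_1$. Finally, replace $x$ by $px/2$ as long as $x$ is even, and then exit. The code grows geometrically in this last part, which takes $O(p^{a_k})$ moves. ∎

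### 5.2 Proof of Theorem 5.1

**Necessity.** Let $T$ be rational, and let $\tau$ be the return time to level $(0,0)$. The expected number of visits to $(x,j)$ at times in $[t,\tau)$ is at most $\mathbb P(\tau>t)/c$. Here $c>0$ is the probability of one self-avoiding path from $(x,j)$ to that level. This bound is computable and tends to zero. Hence $\hat\nu_{(n,0)}$ is computable uniformly in $n$.

Since $\delta>0$, the ratios $\|\hat\nu_{(n+1,0)}\|/\|\hat\nu_{(n,0)}\|$ converge to $e^{-\xi}$ exponentially fast. So $e^{-\xi}$ is computable, and then so is $\mathbf g$. For an integer $M>\delta$, the numbers
$$\min\Bigl\{M,\ -\frac1n\log\|e^{\xi n}\hat\nu_{(n,0)}-\mathbf g\|\Bigr\}$$
are computable uniformly in $n$. Rational approximations to them within $1/n$ have lower limit $\delta$.

**Sufficiency.** Let $\delta=\liminf_k\delta_k$ with $(\delta_k)$ a computable sequence of rationals.

*Step 1: constants.* Choose a rational $\eta\in(0,1/4)$ with $(1-2\eta)(1-3\eta)>e^{-\delta}$. Consider two independent chains on $\mathbb Z_+$ whose probabilities of the increments $(-1,0,1)$ are
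$$(1-2\eta,\ \eta,\ \eta)\qquad\text{and}\qquad(2\eta,\ 1-3\eta,\ \eta).$$
At $0$, a downward step is replaced by staying put. Let $p^\alpha_{i_1,i_2}$ be the step probabilities of the pair. Each admissible one is at least $\eta^2$. The occupation measure of the pair is $\varrho^{x_1}2^{-x_2}$, where $\varrho=\eta/(1-2\eta)$.

Choose a rational $\kappa>0$ with $4\kappa<\eta^2$ and $2\kappa<\varrho e^{-\delta}$. For an integer $N\ge2$ and $\sigma>0$, put
$$\Lambda(S)=\log\varrho+\frac{(13+3S)\log(1/\kappa)+(N-1)\log(1/\sigma)}N .$$
For $\sigma=\eta(1-3\eta)$ and $N$ large, we have $\Lambda(6)<\delta$. Fix such an $N$. By decreasing $\sigma$, we can then fix a rational $\sigma<\eta(1-3\eta)$ with $\Lambda(4)<\delta<\Lambda(8)$.

*Step 2: digits.* The interval $[4,8]$ is the union of its images under $S\mapsto1+\frac34S$ and $S\mapsto2+\frac34S$. So each of its points is within $8(3/4)^k$ of a sum
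$$S_k=\sum_{j=0}^{k-1}d_{k-1-j}(3/4)^j,\qquad d_0,\dots,d_{k-1}\in\{1,2\}.$$
Truncate $\delta_k$ to the interval $[\Lambda(4),\Lambda(8)]$. For each $k$, compute a word $d_0\cdots d_{k-1}$, depending on $k$, for which $\Lambda(S_k)$ differs from the truncated value by $o(1)$. Then
$$\liminf_{k\to\infty}\Lambda(S_k)=\delta. \tag{5.1}$$

Consider the recursion $x_{i+1}=4\lfloor x_i/3\rfloor$. By induction on $k$, the residues of $x_0,\dots,x_k$ modulo $3$ correspond bijectively to the residue of $x_0$ modulo $3^{k+1}$. Let $y_k$ be the residue that corresponds to $(d_0,\dots,d_{k-1},0)$. It is computable and not divisible by $3$.

*Step 3: the weighted program.* Apply Lemma 5.1 to $(y_k)$, and continue from the exit state as follows.

1. From $(x,0)$, move left to the vertical axis. Every third step is $(-1,1)$ and the others are $(-1,0)$. All have weight $\kappa$. This ends at $(0,y)$ with $y=\lfloor x/3\rfloor$, and the state records $d=x\bmod3$.
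2. If $d\ne0$, move right to the horizontal axis. Every fourth step is $(1,-1)$ and the others are $(1,0)$. All have weight $\kappa^d$. This ends at $(4y,0)$. Return to rule 1.
3. If $d=0$, move right to the horizontal axis. Every $N$th step is $(1,-1)$, with weight $\kappa$, and the others are $(1,0)$, with weight $\sigma$. Stop at $(Ny,0)$, and call the final state $j_*$.

Implement these rules by cyclic counters with $3$, $4+4$ and $N$ states. Let $m$ be the total number of states. Give weight $\kappa/m$ to every move of the program of Lemma 5.1, and to an initial move from $(0,0)$ to $(1,0)$ into its starting state $j_1$.

For $\alpha\ne\emptyset$, let $B^\alpha_{i_1,i_2}$ be the $m\times m$ matrix of the weights of the moves with increment $(i_1,i_2)$. An entry $\sigma$ is alone in its row and column, and occurs only where $p^\alpha_{i_1,i_2}=\eta(1-3\eta)$. Any other column has at most three entries from rules 1–3, so its sum is at most $4\kappa$. Thus all row and column sums of each admissible $B^\alpha_{i_1,i_2}$ are less than $p^\alpha_{i_1,i_2}$.

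*Step 4: weights of the runs.* In the $k$th run, $x_0=p^{a_k}\ge11$. The inequalities $\frac43(x_i-8)\le x_{i+1}-8$ and $x_{i+1}\le\frac43x_i$ give
$$0\le x_i-(3/4)^{k-i}x_k\le8,\qquad(4/3)^k(x_0-8)\le x_k\le(4/3)^kx_0 .$$
Put $y=x_k/3$. The run avoids the origin and stops at $(n_k,0)$, where $n_k=Ny$. These bounds also give $n_{k+1}\ge2n_k$ and $x_0+k=o(y)$. The weight $w_k$ of the run satisfies
$$-\log w_k=\Bigl(\sum_{i=0}^kx_i+\sum_{i=0}^{k-1}d_ix_{i+1}+y\Bigr)\log\frac1\kappa+(N-1)\,y\log\frac1\sigma+O(x_0).$$
The two sums are $12y+o(y)$ and $3S_ky+o(y)$. Therefore
$$-\frac1{n_k}\log(\varrho^{-n_k}w_k)=\Lambda(S_k)+o(1). \tag{5.2}$$

Let $b_x$ be the row vector whose $j$th entry is the total weight of the partial runs ending at $x$ in state $j$. The entry $j_*$ of $b_{(n,0)}$ is $w_k$ if $n=n_k$, and zero otherwise. Every other partial run to $(n,0)$ has at least $n$ moves, each of weight at most $\kappa$. So the other entries are $O((2\kappa)^n)$. By (5.1), (5.2) and the choice of $\kappa$,
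$$\liminf_{n\to\infty}-\frac1n\log\|\varrho^{-n}b_{(n,0)}\|=\delta. \tag{5.3}$$

*Step 5: a positive stochastic matrix.* For an admissible block with $\alpha\ne\emptyset$, write $B=B^\alpha_{i_1,i_2}$ and $\bar p=p^\alpha_{i_1,i_2}$. The vectors $\mathbf a=\bar p\mathbf 1-B\mathbf 1$ and $\mathbf c=\bar p\mathbf 1-B^\top\mathbf 1$ are positive and have equal sums. Define
$$A^\alpha_{i_1,i_2}=\begin{pmatrix}B+E&E\\E&B+E\end{pmatrix},\qquad E=\frac{\mathbf a\mathbf c^\top}{2\,\mathbf 1^\top\mathbf a}.$$
This matrix is positive and rational, and all its row and column sums equal $\bar p$. It maps a row vector $(b,-b)$ to $(bB,-bB)$.

Let every row of $A^\emptyset_{i_1,i_2}$ be $p^\emptyset_{i_1,i_2}\mathbf 1^\top/(2m)$. For the increment $(1,0)$, add $\frac\kappa{2m}(\mathbf e_{j_1}^\top,-\mathbf e_{j_1}^\top)$ to every row. The admissible blocks remain positive.

The level process of the resulting matrix $T$ is the pair of chains from Step 1, so $T$ is positive recurrent. Summing over paths gives
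$$\hat\nu_x=\frac{\varrho^{x_1}2^{-x_2}}{2m}\,\mathbf 1\mathbf 1^\top+\frac12\,\mathbf 1\,(b_x,-b_x). \tag{5.4}$$

For small $\theta_1=\theta_2>0$, the moment generating functions $\chi_1,\chi_2$ of the two unreflected increments are less than one. The matrices defining $\Gamma^{\{1\}}$, $\Gamma^{\{2\}}$ and $\Gamma^{\{1,2\}}$ have constant row sums $\chi_1$, $\chi_2$ and $\chi_1\chi_2$. Also $\theta\in\mathcal D$, since $\hat\nu_x\mathbf 1=\varrho^{x_1}2^{-x_2}\mathbf 1$. Hence $T\in\mathcal P_{2m}$.

By (5.3) and (5.4), $e^{-\xi}=\varrho$ and $\delta(T)=\delta$. Each entry in column $j_*$ of $F_1$ is a rational function plus $\frac12\sum_kw_kz^{n_k}$. This series has radius of convergence $e^{\xi+\delta}$, and $n_{k+1}\ge2n_k$. By Hadamard's gap theorem, its circle of convergence is a natural boundary. ∎

## 6 Concluding remark

Under the assumptions of [14], the occupation measure along the first axis has a finite expansion down to every exponential order above $e^{-\bar\theta_1n}$. Our examples show that positivity of all transitions does not allow this description to be continued to all orders. By Theorems 4.1 and 4.2, neither does a genericity condition.

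Two questions about the number of phases are not settled here. Two phases are necessary and sufficient for uncountably many non-polar singular points, but we do not know whether a closed natural boundary occurs on an open set with two or three phases. In Theorem 5.1, the number of phases depends on $\delta$ and the examples rely on an exact symmetry. We do not know the least number of phases for which the convergence exponent can be noncomputable.
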